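# SHARP CONDITIONS ON WEIGHTS AND MIXING RATES FOR EMPIRICAL PROCESSES OF STRONGLY MIXING ARRAYS ON $[0,1]^d$

Claude

*Autonomous unpublished manuscript*

*Let bounds be prescribed for the quantiles of each weight, and for the strong mixing coefficient across each pair of positions, in a triangular array. We find a condition on these bounds which is necessary and sufficient for the weighted empirical process of every such array to be bounded in probability and approximable in law by the Gaussian process with the same covariance. The largest possible mean square of its supremum is found up to a factor depending only on $d$.*

## 1. Introduction

This section sets up mixing bounds that may vary along a row and proves a lemma about them. Section 2 contains a tail inequality and a central limit theorem for sums. In Section 3 these lead to the main results: a maximal inequality of the best possible order (Theorem 2), and an exact criterion for Gaussian approximation of all arrays obeying given bounds (Theorem 3).

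The work extends Theorem 3 of Withers [15], which needs nonrandom weights of order at most $n^{-1/2}$ and mixing coefficients that are $O(k^{-p})$ at lag $k$, for some $p>2$, uniformly over the array. Here the weights may be random and of very different sizes, and no common rate of mixing is assumed. Other earlier work is compared in Notes 1 to 4.

Let $(C_i,X_i)$, $1\le i\le n$, be random variables (rv's) with $C_i$ real and $X_i\in[0,1]^d$. Let $\mathcal M_{i,j}$ be the $\sigma$-algebra generated by the pairs with indices $i,\dots,j$. Let $Q_1,\dots,Q_n$ be nonnegative, nonincreasing, square integrable functions on $(0,1)$. Let $a(i,j)=a(j,i)\in[0,1]$ satisfy
$$a(i,i)=1,\qquad a(i,j)\le a(i',j')\quad\text{for } i\le i'\le j'\le j .$$
We say that the sequence is *of type* $(Q,a)$ if $P(|C_i|>Q_i(u))\le u$ for all $i$ and $u$, and
$$|P(AB)-P(A)P(B)|\le a(i,j)\qquad\text{for } i<j,\ A\in\mathcal M_{1,i},\ B\in\mathcal M_{j,n}.$$
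Any sequence with square integrable weights has a type, given by its own quantile functions and mixing coefficients. For constant weights $c_i$ one takes $Q_i\equiv|c_i|$.

A *segment* is a set $J=\{i,\dots,j\}$ of consecutive indices. Put
$$a(J)=a(i,j),\qquad Q_J=Q_{ij}=Q_{ji}=\sum_{k\in J}Q_k,\qquad w_J=\int_0^1Q_J(u)\,du,$$
and, for $\varepsilon\ge0$,
$$\Lambda_J(\varepsilon)=\sum_{i,j\in J}\int_0^{a(i,j)}Q_i(u)Q_j(u)\,1(Q_{ij}(u)>\varepsilon)\,du,\qquad V_J=\Lambda_J(0).\tag{1}$$
Both quantities in (1) are superadditive in $J$. Define the random signed measure
$$S_J(H)=\sum_{i\in J}\{C_i1(X_i\in H)-EC_i1(X_i\in H)\},$$
and write $S_J(t)=S_J([0,t])$ for $t\in[0,1]^d$. The subscript is dropped when $J=\{1,\dots,n\}$. The *weighted empirical process* is $L(t)=S(t)$.

For an array, everything in the $N$th row carries a subscript $N$ when this is needed. Our condition is
$$\sup_N V_N<\infty,\qquad \Lambda_N(\varepsilon)\to0\ \text{ as }N\to\infty\text{, for every }\varepsilon>0.\tag{2}$$

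The letter $K$ denotes constants depending only on $d$. The random suprema below can all be restricted to countable sets.

We use Rio's covariance inequality ([12], Theorem 1.1). If $i\le j$, if $Y,Y'$ are square integrable and measurable for $\mathcal M_{1,i}$, $\mathcal M_{j,n}$ respectively, and if $Q_Y(u)=\inf\{x:P(|Y|>x)\le u\}$, then
$$|\operatorname{Cov}(Y,Y')|\le4\int_0^{a(i,j)}Q_YQ_{Y'}\,du.\tag{3}$$

**LEMMA 1.** *For a sequence of type $(Q,a)$, a segment $J$ and $\varepsilon>0$, the following hold.*

(a) $\sum_{H\in\mathcal H}ES_J(H)^2\le4V_J$ *for every finite family $\mathcal H$ of disjoint Borel sets.*

(b) $a(J)w_J^2\le V_J\le\Lambda_J(\varepsilon)+2\varepsilon w_J$.

(c) *If $J'$ is $J$ without its last index $j$, then* $V_J\le V_{J'}+\Lambda_J(\varepsilon)+2\varepsilon w_{\{j\}}$.

(d) *For $0<u<1$, divide $J$ from the left into segments $B$, each as long as possible subject to $a(B)>u$, and call this partition $\mathcal B_u$. A segment $I\subset J$ with $a(I)>u$ meets at most two members of $\mathcal B_u$.*

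PROOF. For (a) we use Rio's device of random signs ([12], Chapter 7). If $f=\sum_H\pm1_H$, then $E(\int f\,dS_J)^2\le4V_J$ by (3). Now average over the signs.

Since $Q_J$ is nonincreasing, $V_J\ge\int_0^{a(J)}Q_J^2\ge a(J)\int_0^1Q_J^2\ge a(J)w_J^2$. For fixed $j$ and $u$, the sum of $Q_i(u)$ over those $i\le j$ with $Q_{ij}(u)\le\varepsilon$ is at most $\varepsilon$, and likewise for $i\ge j$. This gives the rest of (b), and (c).

A segment $I$ meeting three members of $\mathcal B_u$ contains one of them together with the next index. By maximality $a(I)\le u$, which proves (d). ∎

## 2. A tail inequality and a C.L.T. for sums

Let $\|\cdot\|$ be a seminorm on signed measures which does not exceed total variation and for which the $\|S_I\|$ are rv's. With $I$ running over segments, set
$$M_J=\max_{I\subset J}\|S_I\|,\qquad \rho_J=V_J+\max_{I\subset J}(E\|S_I\|)^2 .$$

**LEMMA 2.** *For a sequence of type $(Q,a)$ and $\tau>0$,*
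$$EM_J^2\le K\rho_J,\qquad E(M_J-\tau)_+^2\le K\{\rho_J^2\tau^{-2}+\Lambda_J(\tau/64)\}.$$

PROOF. Write $M=M_J$ and $W_I=\sum_{i\in I}(|C_i|+E|C_i|)$. Then $M_I\le W_I$, so $EM^2<\infty$. For $x>0$ put $p(I)=P(W_I>x)$ and
$$e(x)=\max\sum_I\min\{a(I),p(I)\},$$
where the maximum is over families of disjoint segments in $J$. We first show that
$$P(M>8x)\le\min\{P(M>x)^2,\ 2\rho_J^{1/2}/x\}+3e(x).\tag{4}$$

Divide $J$ from the left into segments $I_1,\dots,I_r$, each as long as possible subject to $p(I)\le a(I)$. Then $\sum p(I_l)\le e(x)$. For $l<r$ let $I_l^+$ be $I_l$ with the next index added, so that $a(I_l^+)<p(I_l^+)$. Separating odd and even $l$ gives $\sum a(I_l^+)\le2e(x)$.

Write $I_{\le l}=I_1\cup\dots\cup I_l$, and define $I_{\ge l}$ similarly. Suppose the events $A_l$ are disjoint, $A_l$ is determined by the pairs in $I_{\le l}$, and $A_l'$ by those in $I_{\ge l+2}$. Mixing across $I_{l+1}^+$ gives
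$$\sum_{l\le r-2}P(A_lA_l')\le\max_lP(A_l')+2e(x).\tag{5}$$

Outside an event of probability at most $e(x)$, all $W_{I_l}\le x$. Assume this, and that $M>8x$. Then $\|S_I\|>4x$ for some initial segment $I$ of $J$.

Let $l$ be the first index with $\|S_{I_{\le l}}\|>x$. Initial segments contained in $I_{\le l+1}$ have sums of norm at most $3x$, so $M_{I_{\ge l+2}}>x$. By (5) this gives the first bound in (4).

Alternatively, let $l$ be the first index with $\|S_{I_{\le l}}\|>3x$. Then $\|S_J\|>x$ or $\|S_{I_{\ge l+2}}\|>x$. The second bound follows from (5) and Markov's inequality.

Next we show that, for $\sigma\ge0$,
$$\int_\sigma^\infty xe(x)\,dx\le64\Lambda_J(\sigma/8).\tag{6}$$
Let $y_I(u)=u^{-1}\int_0^uQ_I$. If $p=p(I)>u$, then
$$xp<EW_I1(W_I>x)\le\int_0^pQ_I+pw_I\le2p\,y_I(u).$$
If also $a(I)>u$, Lemma 1(d) provides $B\in\mathcal B_u$ with $y_{I\cap B}(u)>x/4$. So a family of disjoint segments has at most $\sum_{B\in\mathcal B_u}(4y_B(u)/x)1(4y_B(u)>x)$ members with $\min\{a(I),p(I)\}>u$. Put $\theta=\sigma/8$. Integration in $u$ and $x$ yields
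$$\int_\sigma^\infty xe(x)\,dx\le\int_0^1\sum_{B\in\mathcal B_u}4y_B(4y_B-\sigma)_+\,du\le16\int_0^1\sum_{B\in\mathcal B_u}(y_B(u)-\theta)_+^2\,du.$$

Define $h_\theta\ge0$ by
$$h_\theta(v)^2=\sum_{i,j\in J}Q_i(v)Q_j(v)\,1(a(i,j)>v,\ Q_{ij}(v)>\theta),\tag{7}$$
so that $\int_0^1h_\theta^2=\Lambda_J(\theta)$. Lay intervals of lengths $Q_i(v)$, $i\in B$, end to end. The pairs of points more than $\theta$ apart form a set of area $(Q_B(v)-\theta)_+^2$. Such a pair can lie in the $i$th and $j$th intervals only if $Q_{ij}(v)>\theta$. Hence
$$\sum_{B\in\mathcal B_u}(Q_B(v)-\theta)_+^2\le h_\theta(v)^2\qquad\text{for } v\le u .$$
By the inequalities of Jensen and Minkowski,
$$\Big\{\sum_{B\in\mathcal B_u}(y_B(u)-\theta)_+^2\Big\}^{1/2}\le u^{-1}\int_0^uh_\theta .$$
Hardy's inequality, $\int_0^1(u^{-1}\int_0^uh)^2du\le4\int_0^1h^2$, now gives (6).

As $e$ is nonincreasing, (6) implies $e(x)\le128V_J/x^2$. By the second bound in (4), there is $x_0\le K\rho_J^{1/2}$ with $P(M>x)\le1/128$ for $x>x_0$. By the first bound and (6),
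$$EM^2=128\int_0^\infty xP(M>8x)\,dx\le64x_0^2+\tfrac12EM^2+KV_J .$$
This proves the first assertion. For the second, start from
$$E(M-\tau)_+^2\le128\int_{\tau/8}^\infty xP(M>8x)\,dx,$$
and apply (4), (6) and $P(M>x)^2\le K\rho_J^2x^{-4}$. ∎

**THEOREM 1.** *Let the $N$th row be of type $(Q_N,a_N)$ and let (2) hold. Put $T_N=\sum_i(C_{iN}-EC_{iN})$. If $ET_N^2\to\sigma^2$, then $T_N\to_{\mathcal L}\mathcal N(0,\sigma^2)$.*

NOTE 1. Quantile conditions for the C.L.T. are due to Doukhan, Massart and Rio [5] for stationary sequences, and to Rio [11] for arrays. Theorem 1 is the form needed here, and is proved by Bernstein's blocks. The stopping arguments behind (4) are those of Hoffmann-Jørgensen [6] and Ottaviani. For the latter under strong mixing, see Bücher [3] and Dedecker, Kroll, Merlevède and Wendler [4].

PROOF. After rescaling, $V_N\le1$, so each index has $w_{\{i\}}\le1$. By (2) there are $\varepsilon_N>0$ with
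$$\lambda=\lambda_N=\Lambda_N(\varepsilon_N)+2\varepsilon_N\to0.\tag{8}$$
Let $T_I=S_I([0,1]^d)$. Lemmas 1(a) and 2 give
$$ET_I^2\le4V_I,\qquad ET_I^21(|T_I|>2\tau)\le K\{V_I^2\tau^{-2}+\Lambda_I(\tau/64)\}.\tag{9}$$

For large $N$, divide the row from the left into $I_1,I_1',I_2,I_2',\dots$. Here $I_k$ is as long as possible subject to $V_{I_k}\le\lambda^{1/4}$, and $I_k'$ is the shortest next segment with $w_{I_k'}\ge1$, or the rest of the row if there is none.

By superadditivity there are at most $\lambda^{-1/4}$ segments $I_k'$. Since $w_{I_k'}\le2$, Lemma 1(b) gives $V_{I_k'}\le2\lambda$. It also gives $a(I_k')\le2\lambda$ unless $I_k'$ ends the row. Thus $\sum T_{I_k'}$ has $L^2$ norm at most $K\lambda^{1/4}$. By (3), the characteristic function of $\sum T_{I_k}$ is within $K\lambda^{3/4}$ of the product of those of its terms.

By (9), $\sum ET_{I_k}^2\le4$ and
$$\sum_kET_{I_k}^21(|T_{I_k}|>2\tau)\le K\{\lambda^{1/4}\tau^{-2}+\Lambda_N(\tau/64)\}\to0 .$$
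So by Lindeberg's theorem every subsequence has a further subsequence along which $T_N$ tends to a centred normal law. Applied to the whole row, (9) shows that $\{T_N^2\}$ is uniformly integrable. The limit therefore has variance $\sigma^2$. ∎

## 3. Empirical processes

Theorem 2 concerns one row and Theorem 3 an array. Let $\ell^\infty$ be the space of bounded functions on $[0,1]^d$ with the supremum norm. Let $G_N$ be the centred Gaussian process with the same covariance as $L_N$. We shall see that it has a tight version in $\ell^\infty$. Put
$$\Delta_N=\sup_h|E^*h(L_N)-Eh(G_N)|,$$
where $h:\ell^\infty\to[-1,1]$ has Lipschitz constant at most 1 and $E^*$ is outer expectation.

**THEOREM 2.** *Every sequence of type $(Q,a)$ satisfies*
$$E\max_I\sup_tS_I(t)^2\le K\sum_{i,j}\int_0^{a(i,j)}Q_i(u)Q_j(u)\,du=KV .$$
*Conversely, for every $(Q,a)$ some sequence of that type has $\sup_tEL(t)^2\ge V/1728$.*

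**THEOREM 3.** *Given types $(Q_N,a_N)$, $N\ge1$, the following are equivalent.*

(a) *Condition (2) holds.*

(b) *For every array whose $N$th row is of type $(Q_N,a_N)$, the rv's $\sup_t|L_N(t)|$ are bounded in probability and $\Delta_N\to0$.*

*If $Q_{iN}\equiv|c_{iN}|$ for constants $c_{iN}$, the equivalence still holds when (b) is restricted to arrays in which $C_{iN}=c_{iN}$ and each $X_{iN}$ has a density bounded by 3.*

NOTE 2. By (3), $4V$ bounds the variance of $L$ at one point, and Theorem 2 says that the supremum costs only a constant factor more. For constant weights and $a(i,j)=\alpha(|i-j|)$, the bound is at most $K\sum c_i^2\sum_{k\ge0}\alpha(k)$. For equal weights, Proposition 7.1 of Rio [12] gives such a bound with an extra factor of order $(\log n)^2$, under a weaker notion of mixing.

NOTE 3. For stationary sequences with equal weights, Rio ([12], Chapter 7) proved weak convergence when $\alpha(k)=O(k^{-p})$, $p>1$, and Bücher [3] gave the sequential form. Unequal constant weights are treated in [15] and by Mehra and Rao [8]. Andrews and Pollard [1] and Scholze and Steland [13] give sufficient conditions for nonstationary arrays with one mixing rate for all rows and positions. Palm and Nagler [10] use approximation by a varying Gaussian process under absolute regularity. The papers [1], [4], [10] and [13] cover general classes of functions, which we do not consider. The necessity in Theorem 3 refers to all arrays of the given types; a particular array may be asymptotically Gaussian without (2).

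The proofs need three lemmas. A *box* is a product of intervals of any kind, single points included. For a Borel set $H$ let $\|z\|_H=\sup_R|z(R\cap H)|$, the supremum being over boxes $R$. The first lemma is a Rademacher–Menshov bound, like that in [12].

**LEMMA 3.** *For a sequence of type $(Q,a)$, a finite family $\mathcal H$ of disjoint Borel sets and an integer $r\ge1$,*
$$\sum_{H\in\mathcal H}E\|S_J\|_H^2\le K(r^{2d}V_J+4^{-r}w_J^2).$$

PROOF. Treating positive and negative parts separately, we may take $C_i\ge0$. Let $\mu(\cdot)=\sum_{i\in J}EC_i1(X_i\in\cdot)$. Its mass is at most $w_J$, and $S_J+\mu$ is a positive measure.

Fix $H$. Cut each axis at the quantiles of orders $j2^{-r}$, $0<j<2^r$, of the corresponding marginal of $\mu(\cdot\cap H)$. This gives at most $2^{r+1}$ pieces, each a point or an interval of marginal mass at most $2^{-r}\mu(H)$. Call a box a *grid box* if its sides are unions of pieces.

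Any box $R$ lies between grid boxes $R^-\subset R\subset R^+$, the first possibly empty, with $\mu((R^+\setminus R^-)\cap H)\le2d2^{-r}\mu(H)$. By positivity,
$$|S_J(R\cap H)|\le\max_\pm|S_J(R^\pm\cap H)|+2d2^{-r}\mu(H).$$

Number the pieces on each axis. A run of consecutive pieces is a disjoint union of dyadic runs, at most two of each of $r+2$ lengths. So a grid box is a disjoint union of dyadic grid boxes, at most $2^d$ of each of $(r+2)^d$ shapes. By Schwarz's inequality,
$$\|S_J\|_H^2\le Kr^d\sum_{\text{shapes}}\ \sum_{R\text{ of that shape}}S_J(R\cap H)^2+K4^{-r}\mu(H)^2 .$$
For a fixed shape, the sets $R\cap H$ are disjoint as $R$ and $H$ vary. Sum over $H$ and use Lemma 1(a). ∎

**LEMMA 4.** *Consider a sequence of type $(Q,a)$ with $0<V\le1$. There are nested partitions $\mathcal P_m$, $m\ge0$, of $[0,1]^d$ into $\nu_m\le K16^{dm}$ cells with the following properties. If $s,t$ lie in one cell of $\mathcal P_m$, then*
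$$E(L(s)-L(t))^2\le d^24^{-m}.\tag{10}$$
*Let $\pi_m$ map each cell of $\mathcal P_m$ to a fixed point of that cell. Then for all $l\ge0$ and $\varepsilon>0$, with $\lambda=\Lambda(\varepsilon)+2\varepsilon$,*
$$E\sup_t|L(t)-L(\pi_lt)|\le K\{(l+1)2^{-l}+8^l\lambda^{1/(8d+2)}+2^l\Lambda(2^{-l-8})\}.\tag{11}$$

PROOF. *Blocks.* Divide the row from the left into $J_1,\dots,J_q$, each the shortest next segment $J$ with $V_J^{4d}w_J\ge1$, or the rest of the row if there is none. Put
$$Z_k=S_{J_k},\qquad v_k=V_{J_k},\qquad v=\max_k v_k .$$
Then $\sum v_k\le1$. For $k<q$ we have $v_k>0$ and, by Lemma 1(b),
$$a(J_k)\le v_k^{1+8d}.\tag{12}$$

Let $I$ be a subsegment of $J_k$ which omits its last index. Then $V_I^{4d}w_I<1$, so $V_I^{4d+1}\le\lambda$ by Lemma 1(b). Lemma 1(c) and $v\le1$ now give
$$v\le2\lambda^{1/(4d+1)}.\tag{13}$$

For such an $I$ with $V_I>0$, take $r=\lceil(4d+1)\log_2(2/V_I)\rceil$ in Lemma 3. This gives $\sum_HE\|S_I\|_H^2\le KV_I^{3/4}$, a bound which is trivial if $V_I=0$. The last index of $J_k$ adds a measure whose total variation has mean square at most $4v_k$. Hence $\rho_{J_k}\le Kv_k^{3/4}$ for the seminorm $(\sum_{H\in\mathcal H}\|z\|_H^2)^{1/2}$.

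For nonnegative numbers $x_H$ we have $\sum(x_H-\tau)_+^2\le((\sum x_H^2)^{1/2}-\tau)_+^2$. Lemma 2 therefore shows that, for every finite family $\mathcal H$ of disjoint Borel sets and every $\tau>0$,
$$\sum_{H\in\mathcal H}\sum_kE(\|Z_k\|_H-\tau)_+^2\le K\{v^{1/2}\tau^{-2}+\Lambda(\tau/64)\}.\tag{14}$$

*Partitions.* Fix $m$ and an axis. For an open interval $(s,s')$, let $H$ be the set of points whose coordinate on that axis lies in $(s,s')$. Put
$$b(s,s')=\sup_R\Big\{ES(R\cap H)^2+\sum_kEZ_k(R\cap H)^2\Big\}+\sum_kE(\|Z_k\|_H-2^{-m}/d)_+^2 .$$
This increases with the interval. By Lemma 1(a) and (14), its sum over disjoint intervals is at most $K4^m$. By dominated convergence for the total variation measures, it is left continuous in $s'$ and tends to 0 as $s'\downarrow s$.

Starting from $s_0=0$, let $s_{j+1}$ be the largest $s'\in(s_j,1]$ with $b(s_j,s')\le4^{-m}$. If $s_{j+1}<1$, then $b(s_j,s_{j+2})>4^{-m}$. So 1 is reached in at most $K16^m$ steps.

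The points found at levels $0,\dots,m$ divide each axis into single points and open intervals. Let $\mathcal P_m$ be the product partition. Two points of one cell can be joined by changing one coordinate at a time. Each change adds or removes a box contained in a set $H$ for which $b\le4^{-m}$, and these sets $H$ depend only on the cell. This proves (10). It also shows that for $s,t$ in a cell $U\in\mathcal P_m$,
$$\sum_kE(Z_k(s)-Z_k(t))^2\le d^24^{-m},\qquad\sum_kE(\operatorname{osc}_UZ_k-2^{-m})_+^2\le d^24^{-m},\tag{15}$$
where $\operatorname{osc}_U$ is the supremum minus the infimum over $U$.

*Chaining.* We use a one-sided variant of chaining with brackets (cf. Ossiander [9]). With $U$ the cell of $\mathcal P_m$ containing $t$, put
$$Y_{km}(t)=\big(\sup\nolimits_UZ_k-Z_k(\pi_mt)-2^{-m}\big)_+,\qquad A_{km}(t)=Z_k(\pi_mt)+Y_{km}(t).$$
By the definition and (15),
$$\sup\nolimits_UZ_k-2^{-m}\le A_{km}(t)\le\sup\nolimits_UZ_k,\qquad0\le EA_{km}(t)\le d2^{-m}.\tag{16}$$
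For $m\ge1$ let $D_{km}=2^m(A_{km}-A_{k,m-1})$, which is constant on cells of $\mathcal P_m$. Since the partitions are nested, (16) and (15) give
$$D_{km}(t)\le2,\qquad\sum_kED_{km}(t)^2\le K.\tag{17}$$

Put $v_0=v_1$, and let $m_k$ be the least $m\ge l$ with $2^{-m}\le v_{k-1}^2$. Then $\sum_k2^{-m_k}\le2v$. By (16),
$$Z_k(t)\le A_{km_k}(t)-EA_{km_k}(t)+(d+1)2^{-m_k}.$$
Telescoping down to level $l$ and summing over $k$, we obtain
$$L(t)-L(\pi_lt)\le Kv+\sum_kY_{kl}(t)+\sum_{m>l}2^{-m}\sum_{k:\,m_k\ge m}(D_{km}(t)-ED_{km}(t)).\tag{18}$$

Fix $m>l$, and let $\sum'$ run over the $k$ of one parity with $m_k\ge m$. Let $g_k(t)$ be the conditional expectation of $e^{D_{km}(t)}$ given the pairs in $J_1,\dots,J_{k-2}$; it is constant for $k\le2$. Successive conditioning shows that $\exp\sum'(D_{km}(t)-\log g_k(t))$ has mean 1. So by Jensen's inequality,
$$E\max_t{\sum}'(D_{km}(t)-\log g_k(t))\le\log\nu_m .$$
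As $\log y\le y-1$, and $e^x\le1+x+2x^2$ for $x\le2$, we have
$$\log g_k\le ED_{km}+2ED_{km}^2+|g_k-Eg_k| .$$

For $k\ge3$, apply (3) to the sign of $g_k(t)-Eg_k(t)$ and the bounded rv $e^{D_{km}(t)}$. This gives $E|g_k(t)-Eg_k(t)|\le Ka(J_{k-1})$. From $l<m\le m_k$ we get $2^m<2v_{k-1}^{-2}$, and so $\nu_m\le Kv_{k-1}^{-8d}$. Thus by (12),
$$E\max_t|g_k(t)-Eg_k(t)|\le K\nu_ma(J_{k-1})\le Kv_{k-1}.$$
Combining these bounds with (17) and $\sum v_k\le1$ gives
$$E\max_t{\sum}'(D_{km}(t)-ED_{km}(t))\le\log\nu_m+K\le K(m+1).$$
The supremum of the last term of (18) therefore has mean at most $K(l+1)2^{-l}$.

Finally, with $H=[0,1]^d$,
$$Y_{kl}(t)\le(2\|Z_k\|_H-2^{-l})_+\le2^{l+1}(\|Z_k\|_H-2^{-l-2})_+^2 .$$
By (13), (14) and (18), $E\sup_t(L(t)-L(\pi_lt))$ is at most the right side of (11). The same argument applies to $-L$, with the same partitions. Both suprema are nonnegative, so (11) follows. ∎

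For the converse statements we use rare runs of identical behaviour, in the spirit of the stationary counterexamples of [5] and Bradley [2]. For $z\in\ell^\infty$ write
$$\chi(z)=2z(\tfrac13,1,\dots,1)-z(\tfrac23,1,\dots,1).$$

**LEMMA 5.** *Let $\varepsilon\ge0$ and $0\le\kappa\le\Lambda(\varepsilon)/48$. There is a sequence of type $(Q,a)$, in which each $X_i$ has a density bounded by 3, such that*
$$E\chi(L)^2\ge\kappa/4,\qquad\varepsilon^2P(\chi(L)\ne0)\le4\kappa .$$
*If $Q_i\equiv|c_i|$ for all $i$, one can take $C_i=c_i$.*

PROOF. Let $u_l=2^{-l}$, $l\ge1$, and use (7) for the whole row. As $h_\varepsilon$ is nonincreasing, $\Lambda(\varepsilon)\le\sum_lu_lh_\varepsilon(u_l)^2$.

By Lemma 1(d), a pair $i,j$ contributing to $h_\varepsilon(u)^2$ lies in equal or adjacent members $B,B'$ of $\mathcal B_u$. The larger of $Q_B(u)$ and $Q_{B'}(u)$ then exceeds $\varepsilon/2$. Each member occurs in at most five such ordered pairs $(B,B')$. Hence
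$$\Lambda(\varepsilon)\le5\sum u_lQ_B(u_l)^2,$$
where the sum is over all $(l,B)$ with $B\in\mathcal B_{u_l}$ and $Q_B(u_l)>\varepsilon/2$. We can therefore choose a finite set $\mathcal S$ of these pairs, and $\theta\in[0,\frac18]$, such that
$$\theta\sum_{\mathcal S}u_lQ_B(u_l)^2=\kappa .$$

Mark each $(l,B)\in\mathcal S$ with probability $\theta u_l$, and give it a symmetric random sign, all independently. Among the marked pairs with $i\in B$, the one with largest $l$ is said to *govern* $i$. In that case put $C_i=Q_i(u_l)$, and let $\zeta_i$ be the sign of that pair. If no marked pair contains $i$, put $C_i=\inf Q_i$ and $\zeta_i=0$.

Using further independent uniform rv's, let $X_i$ be uniform on the part of the cube whose first coordinate lies in $(0,\frac13)$, $(\frac13,\frac23)$ or $(\frac23,1)$, according as $\zeta_i=1$, $-1$ or $0$.

We check the type. First, $P(C_i>Q_i(u))\le\theta\sum_{u_l<u}u_l\le u$. Next let $i<j$. A pair $(l,B)$ with $i,j\in B$ has $u_l<a(i,j)$, and there is at most one for each $l$. So the event that none of them is marked has probability at least $1-2\theta a(i,j)$. Given this event, $\mathcal M_{1,i}$ and $\mathcal M_{j,n}$ are independent. Conditioning on it changes any probability by at most $2\theta a(i,j)$. The mixing coefficient is thus at most $6\theta a(i,j)\le a(i,j)$.

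Now $\chi(L)=\sum C_i\zeta_i$. Given that $(l,B)$ is marked, it governs each $i\in B$ with probability at least $\frac12$. Averaging over the signs and using Jensen's inequality,
$$E\chi(L)^2=\sum_{\mathcal S}E\Big(\sum_{i\text{ governed by }(l,B)}Q_i(u_l)\Big)^2\ge\sum_{\mathcal S}\theta u_lQ_B(u_l)^2/4=\kappa/4 .$$
Also $\varepsilon^2P(\chi(L)\ne0)\le\varepsilon^2\theta\sum_{\mathcal S}u_l\le4\kappa$.

If $Q_i\equiv|c_i|$, reverse the signs of both $C_i$ and $\zeta_i$ whenever $c_i<0$, before defining $X_i$. This leaves $\chi(L)$ unchanged. ∎

PROOF OF THEOREM 2. If $V=1$, take $l=0$ and $\varepsilon=1$ in (11), and use Lemma 1(a) at the $\nu_0$ points $\pi_0t$. This gives $E\sup_t|L(t)|\le K$. By rescaling, $E\sup_t|S_I(t)|\le KV_I^{1/2}$ for every segment $I$. The upper bound now follows from Lemma 2.

For the lower bound take $\varepsilon=0$ and $\kappa=V/48$ in Lemma 5, and note that $E\chi(L)^2\le9\sup_tEL(t)^2$. ∎

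PROOF OF THEOREM 3. Let $\varrho_N(s,t)^2=E(L_N(s)-L_N(t))^2$. If $V_N\le1$, then by (10) the cube is covered by $K\delta^{-4d}$ balls of $\varrho_N$-radius $\delta$, for $0<\delta\le1$. Dudley's inequality ([14], Corollary 2.2.8) bounds the mean modulus of continuity at $\delta$ of a separable Gaussian process by a constant times the integral over $(0,\delta)$ of the square root of its metric entropy. So $G_N$ has a tight version in $\ell^\infty$, and
$$E\sup_{\varrho_N(s,t)\le\delta}|G_N(s)-G_N(t)|\le K\delta\{\log(2/\delta)\}^{1/2},\qquad 0<\delta\le1.\tag{19}$$
By rescaling, a tight version exists whatever the value of $V_N$.

Assume (a). Boundedness in probability follows from Theorem 2. Rows with $V_N=0$ have $L_N=G_N=0$, so after rescaling we may suppose $0<V_N\le1$. By (8) and (11),
$$\limsup_NE\sup_t|L_N(t)-L_N(\pi_{lN}t)|\le K(l+1)2^{-l}.$$
By (10) and (19), the same bound holds for $G_N$ when $l$ is large.

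For fixed $l$, the processes $L_N\circ\pi_{lN}$ and $G_N\circ\pi_{lN}$ are determined by vectors of bounded length, with equal and bounded covariance matrices. Pass to any subsequence on which the length is constant and the matrices converge. A fixed linear combination of the coordinates of the first vector is the centred sum of the $C_{iN}f_N(X_{iN})$, with $f_N$ uniformly bounded. Theorem 1 applies to this sum, so both vectors tend to the same normal law.

Their bounded Lipschitz distance therefore tends to 0 along the whole sequence. Hence $\limsup\Delta_N\le K(l+1)2^{-l}$ for all large $l$, and (b) follows.

Now assume (b), or its restricted form. Suppose $V_N\to\infty$ along a subsequence. Take the rows given by Lemma 5 with $\varepsilon=0$ and $\kappa=V_N/48$. Then $\chi(L_N)$ is bounded in probability, while $\chi(G_N)$ is normal with variance tending to infinity along the subsequence. Since $\chi$ is Lipschitz, this contradicts $\Delta_N\to0$.

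Suppose instead that $\Lambda_N(\varepsilon)\ge\eta>0$ along a subsequence, for some $\varepsilon>0$. Use Lemma 5 with $\kappa=\min(\eta/48,\varepsilon^2/8)$ on that subsequence, and with $\kappa=0$ elsewhere. On the subsequence $P(\chi(L_N)=0)\ge\frac12$, while $\chi(G_N)$ is normal with variance bounded away from 0. This again contradicts $\Delta_N\to0$. ∎

**COROLLARY 1.** *Let the rows be of types satisfying (2). Suppose that*
$$EL_N(s)L_N(t)\to\Gamma(s,t)\quad\text{for all }s,t,\tag{20}$$
$$\lim_{\delta\to0}\limsup_N\sup_{|s-t|\le\delta}E(L_N(s)-L_N(t))^2=0.\tag{21}$$
*Then $L_N$ converges in law in $\ell^\infty$, and for $d=1$ in $D[0,1]$, to a centred Gaussian process with continuous paths and covariance $\Gamma$.*

PROOF. By (19) and (21), $\{G_N\}$ is asymptotically equicontinuous for the Euclidean distance. With (20), this gives the stated convergence for $G_N$ ([14], Section 1.5). Since $\Delta_N\to0$, it holds for $L_N$. ∎

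From now on, "$\alpha_N$-mixing" means that $a_N(i,j)=\alpha_N(|i-j|)$, where $\alpha_N$ is nonincreasing, $\alpha_N(0)=1$, and $\alpha_N(k)=0$ for $k\ge n_N$.

**COROLLARY 2.** *Let $\{X_{iN}\}$ be $\alpha_N$-mixing with cdfs $F_{iN}$ on $[0,1]$. Let the weights be constants with $\sum_ic_{iN}^2=1$ and $\max_i|c_{iN}|\to0$, and put $g_N=\sum_ic_{iN}^2F_{iN}$. Suppose that (20) holds, and that*
$$\lim_{\delta\to0}\limsup_N\sup_{0\le t\le1-\delta}(g_N(t+\delta)-g_N(t))=0,\tag{22}$$
$$\lim_{m\to\infty}\limsup_N\sum_{k\ge m}\alpha_N(k)=0.\tag{23}$$
*Then the conclusion of Corollary 1 holds.*

PROOF. We have $V_N\le2\sum_{k\ge0}\alpha_N(k)$. Also $\Lambda_N(\varepsilon)\le2\sum_{k\ge m}\alpha_N(k)$ as soon as $m\max_i|c_{iN}|\le\varepsilon$. So (2) holds. For $s<t$, use Schwarz's inequality at lags below $m$ and mixing at the others, to get
$$E(L_N(t)-L_N(s))^2\le2m(g_N(t)-g_N(s))+2\sum_{k\ge m}\alpha_N(k).$$
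This gives (21). ∎

NOTE 4. Corollary 2 is Koul's theorem [7], as stated in Theorem 2 of [15], with independence replaced by (23) and nothing else changed.

It contains Theorem 3 of [15]. That theorem assumes $\sum_k\alpha_N(k)^{1-b}\le k_2$ with $\frac12<b<1$. Then $\alpha_N(k)\le(k_2/k)^{1/(1-b)}$, which implies (23). Three further hypotheses of that theorem can now be dropped: the bound $|c_{iN}|\le k_0n^{-1/2}$, the growth condition on $\sum(k+1)^2\alpha_N(k)^{1-b}$, and the continuity and strict monotonicity of $\sum|c_{iN}|F_{iN}$.

The $\psi$-mixing hypothesis in Theorem 5 of [15] also implies (23). The $\phi$-mixing result there, Theorem 4, follows from Corollary 1. Its hypotheses give $|c_{iN}|\le k_0n^{-1/2}$, $\sum\phi_N(k)\le k_2$ and $\sum(k+1)^2\phi_N(k)=o(n)$. These imply (2), and they bound the variance of $L_N(t)-L_N(s)$ by $2k_0k_2|g_N(t)-g_N(s)|^{1/2}$.

**EXAMPLE 1.** Let $n=n_N\to\infty$. For $\alpha_N$-mixing rows with equal weights $n^{-1/2}$, statement (b) of Theorem 3 holds if and only if
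$$\sup_N\sum_k\alpha_N(k)<\infty\qquad\text{and}\qquad\sum_{k\ge\varepsilon n^{1/2}}\alpha_N(k)\to0\quad\text{for every }\varepsilon>0 .$$
For random weights with $Q_{iN}=n^{-1/2}Q$ and a fixed rate $a_N(i,j)=\alpha(|i-j|)$, it holds if and only if $\sum_{k\ge0}\int_0^{\alpha(k)}Q^2<\infty$. This is the condition of [5] for real sums.

PROOF. In the first case, $\Lambda_N(\varepsilon)$ is the sum of $(1-|k|/n)\alpha_N(|k|)$ over $\varepsilon n^{1/2}-1<|k|<n$. The factor $1-|k|/n$ does not affect (2), because $\sum_{k>n/2}\alpha_N(k)\le3\sum_{n/4<k\le n/2}\alpha_N(k)$ for large $n$. In the second case $V_N\to\sum_{k\in\mathbb Z}\int_0^{\alpha(|k|)}Q^2$. When this is finite, $\Lambda_N(\varepsilon)\to0$ by dominated convergence. ∎

**EXAMPLE 2.** Let $X(s)$, $s\in\mathbb R$, take values in $[0,1]^d$ and have an integrable strong mixing function $\alpha(s)$, $s>0$. Observe it at arbitrary nonrandom times $s_{1N}\le\dots\le s_{nN}$, with constant weights $c_{iN}$, and put
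$$m_{kN}=\sum_{i:\,k\le s_{iN}<k+1}|c_{iN}| .$$
If $\sum_km_{kN}^2$ is bounded and $\max_km_{kN}\to0$, then $\sup_t|L_N(t)|$ is bounded in probability and $\Delta_N\to0$. The times may cluster, so the array need have no mixing rate in the index lag that is uniform in $N$.

PROOF. Put $\alpha(0)=1$ and $a_N(i,j)=\alpha(|s_{iN}-s_{jN}|)$. Grouping the indices by unit intervals gives
$$V_N\le\sum_km_{kN}^2\sum_{r\in\mathbb Z}\alpha((|r|-1)_+).$$
The same bound holds for $\Lambda_N(\varepsilon)$ with $r$ restricted by $(|r|+1)\max_km_{kN}>\varepsilon$. So (2) holds, and Theorem 3 applies. ∎
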